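# Error Syndromes from a Generating Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murfet and Troiani attach to a Turing machine the germ of a polynomial loss function, and express its Taylor coefficients through counts of error syndromes. We give a short proof of this theorem, and of their underlying formula for the derivatives of a plain proof in linear logic. A plain proof depends on a group-like input only through the dereliction of that input, so a single evaluation yields both results. On a vacuum it gives the output probabilities, and on a formal exponential it gives the generating function of all the derivatives. The only combinatorial ingredient is the multinomial theorem.

> *A generating function is a clothesline on which we hang up a sequence of numbers for display.*
>
> H. S. Wilf, *generatingfunctionology*

## 1 Introduction

We revisit the link between programs and singularities found by Murfet and Troiani [8]. Their work joins the Ehrhard–Regnier derivative [4], as applied to Turing machines by Clift and Murfet [2, 3], to Watanabe's singular learning theory [12]. No knowledge of these subjects is needed for this introduction.

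The practice of describing an unreliable computer by a polynomial goes back at least to Moore and Shannon [7]. Suppose that a device has $n$ components which fail independently with probability $w$, and that $A^s$ of the patterns of $s$ failures spoil its output. Then the output is wrong with probability

$$
\sum_s A^s\, w^s(1-w)^{n-s}.
$$

The Taylor coefficients of this polynomial at $w=0$ are found by expanding the brackets.

In [8] the device is a universal machine simulating a Turing machine $M$, and the components that may fail are its readings of the code $[M]$. A pattern of misreadings is an *error syndrome*, and $A^{\mathbf s}(x)$ counts the syndromes of weight $\mathbf s$ which spoil the output on input $x$. The main theorem [8, Theorem 6.3] writes each derivative at $[M]$ of the mean squared error probability $H$ as an explicit combination of the correlations $\mathbb E_x[A^{\mathbf s}(x)A^{\mathbf t}(x)]$. Its logical counterpart [8, Theorem 4.10] expresses the derivatives of any plain proof in terms of syndrome counts. We show that both theorems, in full generality, come from one expansion of brackets.

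### 1.1 Overview

The sections are arranged as follows.

- Section 2 gives the definitions needed to state the theorems.
- Section 3 evaluates a plain proof on group-like elements (Proposition 3.1) and deduces [8, Theorem 4.10], which is Theorem 3.2 here.
- Section 4 deduces [8, Theorem 6.3], which is Theorem 4.1 here.
- Section 5 draws two further consequences: a shorter formula for the derivatives of $H$, and the exact value of the local learning coefficient.

Sections 3 and 4 contain the whole proof. They use only the definitions and the multinomial theorem.

### 1.2 Relation to Earlier Work

The only earlier proof of these formulas that we know is the one in [8]. The sequel [9] develops a circuit calculus for the same noisy computations, and its main theorems concern susceptibilities. The table compares the two proofs.

| Step | In [8] | Here |
|---|---|---|
| Evaluate on vacuums | Lemma 4.5 and Proposition 4.6, quoted from [2, 3] | Proposition 3.1 |
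| Evaluate on higher kets | [3, Proposition 4.4 and Corollary 4.5], then a change of coordinates | Proposition 3.1 again |
| Find the coefficients $S^{\mathbf k}_{\mathbf s}$ | Repeated differentiation, Lemma 4.11 | Multinomial theorem |
| Pass to $H$ | Higher Leibniz rule, Lemma 3.3 | Square a polynomial |

The largest saving is in the second row. The argument in [3] introduces separate variables for every copy of every input, enumerates the placements of the entries of a ket among these copies, and matches the resulting sum with a differential operator. We need none of these steps. In the last two rows the saving is more modest: reading off coefficients replaces two calculations with higher derivatives.

The ingredients are old. The first half of the proof of Proposition 3.1 is the calculation that Clift and Murfet make for vacuums [2, §3.1]. That exponentials are group-like is classical [10], and they occur as coherent states in Fock space models of linear logic [5, 11]. The polynomials $b_{\mathbf s}$ below are unnormalised Bernstein polynomials [1], and (7) is their usual expansion in monomials. Our contribution is to run the vacuum calculation over a ring with nilpotents, where it computes the higher kets as well.

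## 2 Background

For a vector $\mathbf k$ we write $|\mathbf k|$ for the sum of its entries. Multi-indices are ordered entrywise, and we put

$$
\mathbf k!=\prod_a k_a!,\qquad w^{[\mathbf k]}=\frac{w^{\mathbf k}}{\mathbf k!},\qquad C(\mathbf i,\mathbf j)=\prod_a\binom{i_a+j_a}{i_a}.
$$

Thus

$$
w^{[\mathbf i]}\,w^{[\mathbf j]}=C(\mathbf i,\mathbf j)\,w^{[\mathbf i+\mathbf j]}, \tag{1}
$$

and the coefficient of $w^{[\mathbf k]}$ in a polynomial is its $\mathbf k$th partial derivative at the origin.

### 2.1 Plain Proofs

We use the Sweedler semantics over $\mathbb C$, as in [8, §4.1]. A formula $A$ denotes a vector space $\llbracket A\rrbracket$, a proof denotes a linear map, and cut denotes composition. Proofs are taken up to cut-elimination.

The exponential is interpreted by ${!V}=\bigoplus_{P\in V}\operatorname{Sym}(V)$. The product of $v_1,\dots,v_m$ in the summand $P$ is written as a *ket* $|v_1,\dots,v_m\rangle_P$, and the empty product is the *vacuum* $|\emptyset\rangle_P$. Three structural maps are needed.

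- Contraction is the comultiplication
$$
\Delta|v_1,\dots,v_m\rangle_P=\sum_{T\subseteq\{1,\dots,m\}}|v_T\rangle_P\otimes|v_{T^c}\rangle_P. \tag{2}
$$
- Weakening is the counit $\varepsilon$, which is $1$ on vacuums and $0$ on kets with $m\ge1$.
- Dereliction $\operatorname{der}:{!V}\to V$ sends $|\emptyset\rangle_P$ to $P$, sends $|v\rangle_P$ to $v$, and kills kets with $m\geq 2$.

**Definition 2.1.** A proof $\psi$ of ${!A_1},\dots,{!A_r}\vdash B$ is *plain* if it comes from a proof $\pi$ of $n_1A_1,\dots,n_rA_r\vdash B$ by derelicting every hypothesis and then contracting the $n_i$ copies of ${!A_i}$, or weakening if $n_i=0$. We call $\pi$ the *linear part*.

In terms of denotations this says

$$
\llbracket\psi\rrbracket=\llbracket\pi\rrbracket\circ\bigotimes_{i=1}^r\operatorname{der}^{\otimes n_i}\Delta^{n_i-1}, \tag{3}
$$

where the $i$th factor means $\varepsilon$ if $n_i=0$.

### 2.2 Error Syndromes

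For each $i$ fix proofs of $A_i$ labelled $0,\dots,p_i$, with denotations $e^i_0,\dots,e^i_{p_i}$. Label $0$ is the intended input and the other labels are errors. We allow $p_i=0$. Put $d=\sum_ip_i$ and divide vectors of length $d$ into blocks, so that $\mathbf k=(\mathbf k^1,\dots,\mathbf k^r)$ with $\mathbf k^i=(k^i_1,\dots,k^i_{p_i})$. The $i$th input with error rates $w$ is the vector

$$
u_i(w)=(1-|w^i|)\,e^i_0+\sum_{j=1}^{p_i}w^i_j\,e^i_j .
$$

**Definition 2.2.** An *error syndrome* $\gamma$ chooses a label for each hypothesis of $\pi$. That is, it consists of functions $\gamma_i:\{1,\dots,n_i\}\to\{0,\dots,p_i\}$ for $1\le i\le r$. Its *weight* $\mathbf s\in\mathbb N^d$ has entries $s^i_j=\#\gamma_i^{-1}(j)$ for $j\ge1$. Cutting $\pi$ against the chosen proofs gives a proof $\pi(\gamma)$ of $B$.

Let $\mathcal Q$ be a finite set of proofs of $B$ containing every $\pi(\gamma)$. For $\tau\in\mathcal Q$, let $A^{\mathbf s}_\tau$ be the number of syndromes of weight $\mathbf s$ with $\pi(\gamma)=\tau$. For $\mathbf s\le\mathbf k$ put

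$$
S^{\mathbf k}_{\mathbf s}=(-1)^{|\mathbf k|-|\mathbf s|}\,\frac{\mathbf k!}{(\mathbf k-\mathbf s)!}\,\prod_{i=1}^r\frac{(n_i-|\mathbf s^i|)!}{(n_i-|\mathbf k^i|)!} \tag{4}
$$

if $|\mathbf k^i|\le n_i$ for every $i$, and $S^{\mathbf k}_{\mathbf s}=0$ otherwise. These are the coefficients of [8, Theorem 4.10].

### 2.3 Noisy Turing Machines

Fix an alphabet $\Sigma$, a set of states $Q$ and a number of steps $t$. The code $[M]$ of a Turing machine lists a symbol, a state and a direction for each pair in $\Sigma\times Q$, so it fills $3|\Sigma||Q|$ squares. A *noisy code* puts a probability distribution on each square. We label the possible values of each square so that its value in $[M]$ is $0$, and let $w^i_j$ be the probability of value $j\ge1$ on square $i$. These coordinates identify the space $W$ of noisy codes with a full-dimensional product of simplices in $\mathbb R^d$, with $[M]$ at the origin.

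The model of [8, §5] is specified by a plain proof $\psi$, with linear part $\pi$, which encodes $t$ steps of simulation by a pseudo-universal machine $\mathcal U$. It has one hypothesis for each code square and one for each square in a finite window of the work tape. The set $\mathcal Q$ consists of proofs encoding the states $y\in Q$, and their denotations $\llbracket y\rrbracket$ are linearly independent. Nothing else about the construction will matter.

The input $x$ is free of noise. We therefore give each work tape hypothesis $p_i=0$, with label $0$ encoding the initial content of that square on input $x$. These hypotheses add no coordinates and no choices of syndrome, and each contributes a factor $1$ to (4). The output probabilities $p(y|x,w)$ are defined by

$$
\llbracket\psi\rrbracket\Big(\bigotimes_i|\emptyset\rangle_{u_i(w)}\Big)=\sum_{y\in Q}p(y|x,w)\,\llbracket y\rrbracket. \tag{5}
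$$

Proposition 3.1 will show in particular that the left side has this form.

Write $\mathcal U(x,\gamma)\in Q$ for $\pi(\gamma)$ on input $x$. The syndrome without errors gives $M(x)$, the state of $M$ after $t$ steps. Let $A^{\mathbf s}(x)$ be the number of syndromes of weight $\mathbf s$ with $\mathcal U(x,\gamma)\ne M(x)$. In particular $A^{\mathbf 0}(x)=0$.

**Definition 2.3.** Let $\mathbb E_x$ denote expectation over an input distribution with finite support $I$, and let $y(x)\in Q$ be the desired output on $x$. Put

$$
h_x(w)=\sum_{y\ne y(x)}p(y|x,w),\qquad H(w)=\mathbb E_x\big[h_x(w)^2\big].
$$

We call $M$ a *classical solution* if $M(x)=y(x)$ on $I$.

## 3 Derivatives of Plain Proofs

Let $\psi$ be any plain proof, with the notation of Section 2.2. Let $R$ be a commutative $\mathbb C$-algebra, and extend all spaces and maps $R$-linearly. An element $c\in R\otimes{!V}$ is *group-like* if $\Delta c=c\otimes c$ and $\varepsilon c=1$.

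**Proposition 3.1.** *Let $w\in R^d$, and for each $i$ let $c_i\in R\otimes{!\llbracket A_i\rrbracket}$ be group-like with $\operatorname{der}c_i=u_i(w)$. Then*

$$
\llbracket\psi\rrbracket(c_1\otimes\cdots\otimes c_r)=\sum_{\tau\in\mathcal Q}\sum_{\mathbf s}A^{\mathbf s}_\tau\,b_{\mathbf s}(w)\,\llbracket\tau\rrbracket, \tag{6}
$$

*where $\mathbf s$ runs over the weights of syndromes and*

$$
b_{\mathbf s}(w):=w^{\mathbf s}\prod_{i=1}^r(1-|w^i|)^{n_i-|\mathbf s^i|}=\sum_{\mathbf k\ge\mathbf s}S^{\mathbf k}_{\mathbf s}\,w^{[\mathbf k]}. \tag{7}
$$

*Proof.* As the $c_i$ are group-like, (3) turns the left side of (6) into $\llbracket\pi\rrbracket\big(\bigotimes_iu_i(w)^{\otimes n_i}\big)$. Expand this tensor product. A choice of one summand from every factor is a syndrome $\gamma$. If its weight is $\mathbf s$, it contributes $b_{\mathbf s}(w)\llbracket\pi(\gamma)\rrbracket$. This proves (6).

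The multinomial theorem gives

$$
b_{\mathbf s}(w)=\sum_{\mathbf m}(-1)^{|\mathbf m|}\,\frac{w^{\mathbf s+\mathbf m}}{\mathbf m!}\prod_{i=1}^r\frac{(n_i-|\mathbf s^i|)!}{(n_i-|\mathbf s^i|-|\mathbf m^i|)!},
$$

summed over those $\mathbf m\in\mathbb N^d$ with $|\mathbf m^i|\le n_i-|\mathbf s^i|$ for all $i$. With $\mathbf k=\mathbf s+\mathbf m$ this is (7). ∎

The derivatives of $\psi$ in the sense of linear logic are its values on kets. For $\mathbf m\in\mathbb N^{p_i}$, let $|\mathbf m\rangle_i$ be the ket at the point $e^i_0$ whose entries are $m_j$ copies of $e^i_j-e^i_0$ for each $1\le j\le p_i$.

**Theorem 3.2** ([8, Theorem 4.10]). *For every $\mathbf k\in\mathbb N^d$,*

$$
\llbracket\psi\rrbracket\Big(\bigotimes_{i=1}^r|\mathbf k^i\rangle_i\Big)=\sum_{\tau\in\mathcal Q}\ \sum_{\mathbf 0\le\mathbf s\le\mathbf k}S^{\mathbf k}_{\mathbf s}\,A^{\mathbf s}_\tau\,\llbracket\tau\rrbracket .
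$$

*Proof.* Let $R$ be the polynomial ring in the $w^i_j$ modulo the monomials of degree greater than $|\mathbf k|$. Take the exponentials

$$
c_i=\sum_{\mathbf m}(w^i)^{[\mathbf m]}\,|\mathbf m\rangle_i ,
$$

which are finite sums over $R$. By definition $\varepsilon c_i=1$ and

$$
\operatorname{der}c_i=e^i_0+\sum_jw^i_j(e^i_j-e^i_0)=u_i(w).
$$

Collecting equal terms in (2) gives $\Delta|\mathbf m\rangle_i=\sum_{\mathbf a+\mathbf b=\mathbf m}C(\mathbf a,\mathbf b)\,|\mathbf a\rangle_i\otimes|\mathbf b\rangle_i$, so $\Delta c_i=c_i\otimes c_i$ by (1). Now apply Proposition 3.1 and compare coefficients of $w^{[\mathbf k]}$. ∎

**Remark 3.3.** The standing hypothesis in [8, §4] that the $\llbracket\tau\rrbracket$ are linearly independent was not needed.

## 4 The Taylor Series of the Loss

We return to the setting of Section 2.3, and number the coordinates $w_1,\dots,w_d$.

**Theorem 4.1** ([8, Theorem 6.3]). *If $M$ is a classical solution and $|\mathbf k|>0$, then*

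$$
\frac{\partial^{|\mathbf k|}H}{\partial w_1^{k_1}\cdots\partial w_d^{k_d}}\bigg|_{w=[M]}
=\sum_{\substack{\mathbf i,\mathbf j\ne\mathbf 0\\ \mathbf i+\mathbf j=\mathbf k}}\ \sum_{\substack{\mathbf 0\ne\mathbf s\le\mathbf i\\ \mathbf 0\ne\mathbf t\le\mathbf j}}
C(\mathbf i,\mathbf j)\,S^{\mathbf i}_{\mathbf s}\,S^{\mathbf j}_{\mathbf t}\;\mathbb E_x\big[A^{\mathbf s}(x)A^{\mathbf t}(x)\big].
$$

*Proof.* The vacuums in (5) are group-like with derelictions $u_i(w)$, so Proposition 3.1 applies with $R=\mathbb C$. Add up the coefficients of the states other than $y(x)=M(x)$. Since $A^{\mathbf 0}(x)=0$, we obtain

$$
h_x(w)=\sum_{\mathbf s\neq\mathbf 0}A^{\mathbf s}(x)\,b_{\mathbf s}(w)
=\sum_{\mathbf i\ne\mathbf 0}\Big(\sum_{\mathbf 0\ne\mathbf s\le\mathbf i}S^{\mathbf i}_{\mathbf s}A^{\mathbf s}(x)\Big)w^{[\mathbf i]}. \tag{8}
$$

Square the last expression using (1), apply $\mathbb E_x$, and take the coefficient of $w^{[\mathbf k]}$. ∎

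**Remark 4.2.** The bracket in (8) is the $\mathbf i$th derivative of $h_x$ at $[M]$, called the *influence function* $g_{\mathbf i}(x)$ in [8]. So (8) also proves [8, Corollary 6.1].

## 5 Examples

We give two further uses of the first equality in (8). Throughout, $M$ is a classical solution.

### 5.1 Two Runs as One

The square $h_x^2$ is the probability that two independent runs both fail. Together these runs read the $i$th square $2n_i$ times, which suggests a shorter form of Theorem 4.1.

**Corollary 5.1.** *Let $\widetilde S$ be defined by (4) with each $n_i$ replaced by $2n_i$. Then*

$$
\frac{\partial^{|\mathbf k|}H}{\partial w_1^{k_1}\cdots\partial w_d^{k_d}}\bigg|_{w=[M]}
=\sum_{\mathbf s+\mathbf t\le\mathbf k}\widetilde S^{\,\mathbf k}_{\mathbf s+\mathbf t}\;\mathbb E_x\big[A^{\mathbf s}(x)A^{\mathbf t}(x)\big].
$$

*Proof.* By (8), $H=\sum_{\mathbf s,\mathbf t}\mathbb E_x[A^{\mathbf s}(x)A^{\mathbf t}(x)]\,b_{\mathbf s}b_{\mathbf t}$. The product $b_{\mathbf s}b_{\mathbf t}$ is the polynomial $b_{\mathbf s+\mathbf t}$ for the degrees $2n_i$. Expand it by (7). ∎

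### 5.2 Error-Correction

Let $J\subseteq\{1,\dots,d\}$, and restrict $H$ to the face of $W$ on which the coordinates outside $J$ vanish. The local learning coefficient $\lambda_J$ of [8, §7.1] is the real log canonical threshold of this restriction at $[M]$. We use its standard description as an integrability threshold: for small $\eta>0$,

$$
\lambda_J=\sup\Big\{z\ge0\ \Big|\ \int_{[0,\eta]^J}H^{-z}\,dw<\infty\Big\}.
$$

Let $F_J$ be the finite set of weights $\mathbf s$ supported in $J$ such that $A^{\mathbf s}(x)>0$ for some $x\in I$. If $F_J$ is empty, then $H$ vanishes on the face and $\lambda_J=0$ by convention.

**Proposition 5.2.** *If $F_J$ is nonempty, then $\lambda_J=\nu/2$, where*

$$
\nu=\min\big\{\,|\mathbf a|\ \big|\ \mathbf a\in\mathbb R^J_{\ge0},\ \ \mathbf a\cdot\mathbf s\ge1\text{ for all }\mathbf s\in F_J\big\}.
$$

*Proof.* The minimum exists because $\mathbf 0\notin F_J$, and it is positive because $F_J$ is nonempty.

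Take $\eta\le1/(2d)$. Then $\tfrac12\le1-|w^i|\le1$ on the cube, so $b_{\mathbf s}(w)$ lies between two positive multiples of $w^{\mathbf s}$. The counts $A^{\mathbf s}(x)$ in (8) are nonnegative. Hence $H$ lies between two positive multiples of $\max_{\mathbf s\in F_J}w^{2\mathbf s}$.

Substitute $w_k=\eta e^{-a_k}$ and put $m(\mathbf a)=\min_{\mathbf s\in F_J}\mathbf a\cdot\mathbf s$. The integral defining $\lambda_J$ is finite exactly when

$$
\int_{\mathbb R^J_{\ge0}}\exp\big(2z\,m(\mathbf a)-|\mathbf a|\big)\,d\mathbf a
$$

is finite. By homogeneity, $\nu\,m(\mathbf a)\le|\mathbf a|$. If $2z<\nu$, the exponent is therefore at most $-(1-2z/\nu)|\mathbf a|$, and the integral converges.

If $2z>\nu$, the exponent is positive at a point where the minimum $\nu$ is attained. By continuity and homogeneity it is positive on a cone of infinite volume, and the integral diverges. ∎

The evaluation of the integral is the familiar Newton polyhedron calculation for a monomial ideal; see [6]. The positivity in (8) is what reduces $H$ to that case.

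Suppose now that $M$ corrects every syndrome with at most $\ell$ errors, all of types in $J$. Then $|\mathbf s|\ge\ell+1$ on $F_J$, so the constant vector $a_k=1/(\ell+1)$ satisfies the constraints. This recovers the bound of [8, Corollary 7.2]:

$$
\lambda_J\le\frac{\#J}{2(\ell+1)}.
$$

## 6 Conclusion

A vacuum at a noisy code and an exponential at the exact code are both group-like, and their derelictions are given by the same expression $u_i(w)$. A plain proof therefore returns the same polynomial on both. This is why the derivatives of linear logic agree with the derivatives of the output probabilities, and why the same syndrome counts govern each.

The universal machine entered only through the degrees $n_i$ and the function $\gamma\mapsto\mathcal U(x,\gamma)$. The argument thus applies unchanged to any other simulator encoded by a plain proof as in Section 2.3.
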